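\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dL}{\textsf{dL}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\MBV}{\mathrm{MBV}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bool}{\mathbb{B}}
\newcommand{\ph}{{\boldsymbol{\cdot}}}
\newcommand{\hole}{\underline{\hspace{0.6em}}}
\newcommand{\ode}{x'=\theta\,\&\,\psi}

\title{A Short Soundness Proof of Uniform Substitution\\for Differential Dynamic Logic}
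\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that \emph{uniform substitution} is sound for \emph{differential dynamic logic} (\dL): every clash-free substitution instance of a valid formula is valid.
The setting is Platzer's 2015 calculus, with its differentials, quantifier symbols, program constants, and syntactic analysis of free and must-bound variables.
Programs are evaluated to sets of \emph{updates} instead of final states.
The coincidence and substitution properties of terms, formulas, and programs then become instances of one equation.
After three elementary observations about the semantics, that equation has a direct inductive proof, in which the coincidence property of a replacement is the induction hypothesis for the call that fills in its arguments.
The remaining axioms and rules of the calculus are verified as well, with differential invariants for atomic postconditions as in the original.
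\end{abstract}

\section{Introduction}

\emph{Differential dynamic logic} (\dL) specifies hybrid systems by programs that mix assignments and differential equations.
Platzer \cite{P15} extended Church's rule of \emph{uniform substitution} \cite[\S35,40]{Church} to \dL, so that a prover can work from finitely many concrete axioms.
All reasoning about variable capture is thereby concentrated in one theorem \cite[Thm.~10]{P15}: if $\phi$ is valid and the substitution $\sigma$ does not clash on $\phi$, then $\sigma(\phi)$ is valid.

The original proof has seven inductive lemmas: a bound effect lemma, three coincidence lemmas, and three substitution lemmas.
A further result compares the adjoint interpretations that arise in different states.
The mechanization \cite{BRVVP} keeps this division.
Semantic definitions of free and bound variables \cite{P17,P18}, which also admit an algebraic treatment \cite{FIP}, shorten the coincidence proofs.
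For the variable sets that a prover computes, however, the structural argument returns in the proof that those sets are large enough.
One-pass substitution \cite{P19,PP24} holds the adjoint interpretation fixed while the state varies, which saves comparing adjoints.
It still establishes coincidence first and traverses the language again for substitution.

This paper does without the separate theory of coincidence for formulas and programs.
Two observations make that possible.
First, coincidence is awkward for programs only because a final state mixes what a run wrote with what it inherited.
The program $x:=1\cup y:=2$ has no free variables, yet its final states depend on the initial state \cite[Ex.~1]{P15}.
Its \emph{updates} $\{x\mapsto1\}$ and $\{y\mapsto2\}$ do not.
With updates as values, the usual simulation between runs becomes an equality, and a program binds variables much as a quantifier does (Section~\ref{sec:dL}).
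Second, substitution needs coincidence for the expression that replaces a symbol.
But substitution already makes a recursive call on that very expression, to insert the arguments.
If the substitution lemma allows its two sides to be evaluated in different states, its induction hypothesis for this call supplies the required coincidence (Section~\ref{sec:US}).
These two sections contain the whole proof.
Section~\ref{sec:axioms} adds the routine verification of the axioms, to obtain soundness of the full calculus \cite[Thm.~14]{P15} as well.

Adjoint interpretations are due to \cite{P15}, and the idea of holding them fixed is taken from \cite{P19}.
Update sets and their composition by overriding are familiar from abstract state machines \cite{Gurevich,SN}, and \cite[Remark~1]{P15} already notes that two matching runs agree on everything written along the path taken.
Describing binders by a table follows common practice in abstract syntax \cite{FPT}.
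The contribution here is the use of updates to merge coincidence and substitution in Lemma~\ref{lem:main}, and the resulting proof.
No result of the cited papers is assumed.

\section{Differential-Form Differential Dynamic Logic}\label{sec:dL}

\subsection{Syntax}

Each variable $x\in\V$ has a differential symbol $x'$.
Write $U'=\{x':x\in U\cap\V\}$ and $\W=\V\cup\V'$, and let $z$ range over $\W$.

\begin{definition}[Expressions]
The \emph{expressions} of \dL{} are its terms, formulas, and hybrid programs:
\begin{align*}
\theta,\eta&::= z\mid f(\theta_1,\dots,\theta_n)\mid\theta+\eta\mid\theta\cdot\eta\mid(\theta)'\\
\phi,\psi&::=\theta\geq\eta\mid p(\theta_1,\dots,\theta_n)\mid C(\phi)\mid\hole\mid\lnot\phi\mid\phi\land\psi\mid\forall x\,\phi\mid\exists x\,\phi\mid[\alpha]\phi\mid\dia{\alpha}\phi\\
\alpha,\beta&::= a\mid z:=\theta\mid{?\psi}\mid\ode\mid\alpha\cup\beta\mid\alpha;\beta\mid\alpha^*
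\end{align*}
The \emph{symbols} are the function symbols $f$, predicate symbols $p$, quantifier symbols $C$ and $\hole$, and program constants $a$.
\end{definition}

The nullary quantifier symbol $\hole$ and the nullary function symbols $\ph_1,\ph_2,\dots$ serve as \emph{placeholders} for arguments.
Number literals have a fixed meaning and are never replaced.
In a differential equation, $x$ and $\theta$ may be tuples, and then $\{x,x'\}$ comprises all components.
Every expression has the form $e=o(e_1,\dots,e_n)$ with $n\geq0$ immediate subexpressions, its \emph{arguments}, and a \emph{head} $o$ such as $z$, $f$, $\land$, $\exists x$, $z:=$, or the box modality.

\subsection{Dynamic Semantics}

An \emph{update} is a partial function from $\W$ to $\R$.
A \emph{state} is a total one, and $\St$ is the set of states.
The update $u\oplus v$ equals $v$ on $\dom v$ and $u$ elsewhere.
The operation $\oplus$ is associative with unit $\emptyset$, and $\dom(u\oplus v)=\dom u\cup\dom v$.
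If $\nu$ is a state, so is $\nu\oplus u$, and $\nu\oplus u=u$ when $u$ is total.

Let $\Bool$ be the set of truth values.
An \emph{interpretation} $I$ provides smooth functions $I(f):\R^n\to\R$, predicates $I(p):\R^n\to\Bool$, maps $I(C):\Bool^\St\to\Bool^\St$, an element $I(\hole)\in\Bool^\St$, and maps $I(a)$ from states to sets of updates.
A \emph{flow} for $x$ is a family $(u_t)_{0\leq t\leq T}$ of updates with domain $\{x,x'\}$, where $T\geq0$, such that $t\mapsto u_t(x)$ has derivative $u_t(x')$ throughout $[0,T]$ if $T>0$.

\begin{definition}[Values]\label{def:values}
The \emph{value} $\sem{e}^I\nu$ of $e$ in state $\nu$ is a real number for a term, a truth value for a formula, and a set of updates for a program.
The operators $+,\cdot,\geq,\lnot,\land$ act as usual on the values of their arguments in $\nu$.
Omitting $I$, the other clauses are:
\[
\begin{array}{r@{\;}c@{\;}l}
\sem{z}\nu&=&\nu(z)\\[2pt]
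\sem{s(\theta_1,\dots,\theta_n)}\nu&=&I(s)(\sem{\theta_1}\nu,\dots,\sem{\theta_n}\nu)\quad\text{for function and predicate symbols }s\\[2pt]
\sem{C(\phi)}&=&I(C)(\sem{\phi}),\qquad\sem{\hole}=I(\hole),\qquad\sem{a}=I(a)\\[2pt]
\sem{(\theta)'}\nu&=&\sum_{x\in\V}\nu(x')\,\frac{\partial\sem{\theta}}{\partial x}(\nu)\\[2pt]
\sem{\exists x\,\phi}\nu&\text{iff}&\sem{\phi}(\nu\oplus u)\text{ for some $u$ with }\dom u=\{x\}\quad\text{(for $\forall x$: all such $u$)}\\[2pt]
\sem{\dia{\alpha}\phi}\nu&\text{iff}&\sem{\phi}(\nu\oplus u)\text{ for some }u\in\sem{\alpha}\nu\quad\text{(for $[\alpha]$: all such $u$)}\\[2pt]
\sem{z:=\theta}\nu&=&\{\{z\mapsto\sem{\theta}\nu\}\}\\[2pt]
\sem{?\psi}\nu&=&\{\emptyset\}\text{ if }\sem{\psi}\nu\text{, and empty otherwise}\\[2pt]
\sem{\ode}\nu&=&\{u_T:(u_t)_{0\leq t\leq T}\text{ is a flow for $x$ with }u_0(x)=\nu(x)\text{ such that}\\
&&\qquad\quad u_t(x')=\sem{\theta}(\nu\oplus u_t)\text{ and }\sem{\psi}(\nu\oplus u_t)\text{ for all }t\}\\[2pt]
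\sem{\alpha\cup\beta}\nu&=&\sem{\alpha}\nu\cup\sem{\beta}\nu\\[2pt]
\sem{\alpha;\beta}\nu&=&\{u\oplus v:u\in\sem{\alpha}\nu,\ v\in\sem{\beta}(\nu\oplus u)\}\\[2pt]
\sem{\alpha^*}\nu&=&\bigcup_{k\geq0}L_k,\quad L_0=\{\emptyset\},\quad L_{k+1}=\{u\oplus v:u\in L_k,\ v\in\sem{\alpha}(\nu\oplus u)\}
\end{array}
\]
A formula is \emph{valid in $I$} if it is true in all states, and \emph{valid} if it is valid in every $I$.
\end{definition}

Lemma~\ref{lem:smooth} below confirms that the partial derivatives exist and that the sum is finite.

The customary semantics \cite[Defs.~4--6]{P15} gives each program a relation $\rho(\alpha)$ on states instead.
A \emph{relational interpretation} chooses $\rho(a)$ arbitrarily.
An assignment changes $z$ to the value of $\theta$, and a successful test keeps the state.
A differential equation leads from $\nu$ to the end of any curve of states that starts in $\nu$ up to the value of $x'$, is constant outside $\{x,x'\}$,\footnote{This condition is tacit in \cite[Def.~6]{P15}, is used in Lemma~1 there, and is spelled out in \cite[Def.~6]{P17}.} satisfies $x'=\theta\land\psi$ throughout, and, if its duration is positive, has the time derivative of $x$ as the value of $x'$.
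The operators $\cup$, $;$, ${}^*$ are union, composition, and reflexive transitive closure.
Modalities range over $\rho(\alpha)$-successors, and the other clauses are as above.
Passing to updates does not change the logic.

\begin{lemma}[Transitions]\label{lem:trans}
Turn $I$ into a relational interpretation by $\rho(a)=\{(\nu,\nu\oplus u):u\in I(a)(\nu)\}$.
This preserves the values of all terms and formulas, and every relational interpretation arises in this way.
In particular, both semantics have the same valid formulas.
\end{lemma}
\begin{proof}
The relations $\{(\nu,\nu\oplus u):u\in\sem{\alpha}\nu\}$, together with the values of terms and formulas, satisfy the recursion that defines the customary semantics.
Indeed, the curves of a differential equation are exactly the maps $t\mapsto\nu\oplus u_t$ for the flows in its clause.
By $\nu\oplus(u\oplus v)=(\nu\oplus u)\oplus v$, sequential composition yields relational composition and $L_k$ yields the $k$-th power.
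The remaining clauses read the same on both sides.
A given relation $\rho(a)$ arises from the total updates $I(a)(\nu)=\{\omega:(\nu,\omega)\in\rho(a)\}$.
\end{proof}

\subsection{Static Semantics}

The variable sets of \cite[Defs.~8--11]{P15} are used unchanged, but are arranged here in two tables.

\begin{definition}[Must-bound and bound variables]\label{def:bv}
The sets $\MBV$ and $\BV$ of a program are given by
\[
\begin{array}{c|ccccccc}
&a&z:=\theta&?\psi&\ode&\alpha\cup\beta&\alpha;\beta&\alpha^*\\\hline
\MBV&\emptyset&\{z\}&\emptyset&\{x,x'\}&\cap&\cup&\emptyset\\
\BV&\W&\{z\}&\emptyset&\{x,x'\}&\cup&\cup&\BV(\alpha)
\end{array}
\]
where $\cap$ and $\cup$ combine the corresponding sets of $\alpha$ and $\beta$.
\end{definition}

\begin{definition}[Scopes and free variables]\label{def:fv}
The following table gives $e=o(e_1,\dots,e_n)$ a set $R(e)$ of variables read by its head.
It also gives each argument $e_i$ a lower bound $M_i(e)$ and an upper bound $B_i(e)$ for the variables overwritten before $e_i$ is evaluated.
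All sets not listed are empty, and arguments not listed are called \emph{plain}.
\[
\begin{array}{l|c|ccc}
e&R(e)&e_i&M_i(e)&B_i(e)\\\hline
z&\{z\}&&&\\
a,\ \hole&\W&&&\\
C(\phi)&\W&\phi&\emptyset&\W\\
(\theta)'&\FV(\theta)'&\theta&\emptyset&\W\\
\forall x\,\phi,\ \exists x\,\phi&\emptyset&\phi&\{x\}&\{x\}\\
\ode&\{x\}&\theta,\psi&\emptyset&\{x,x'\}\\
{[\alpha]\phi},\ \dia{\alpha}\phi&\emptyset&\phi&\MBV(\alpha)&\BV(\alpha)\\
\alpha;\beta&\emptyset&\beta&\MBV(\alpha)&\BV(\alpha)\\
\alpha^*&\emptyset&\alpha&\emptyset&\BV(\alpha)
\end{array}
\]
The \emph{free variables} of $e$ are
\begin{equation}\label{eq:fv}
\FV(e)=R(e)\cup\bigcup_{i}\bigl(\FV(e_i)\setminus M_i(e)\bigr).
\end{equation}
\end{definition}

For example, $\alpha$ is a plain argument of $[\alpha]\phi$, so $\FV([\alpha]\phi)=\FV(\alpha)\cup(\FV(\phi)\setminus\MBV(\alpha))$.

\subsection{Correctness of Static Semantics}

Only two facts about these sets are needed in advance, and neither requires an induction over formulas.
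The first is what makes differentials meaningful.

\begin{lemma}[Smoothness]\label{lem:smooth}
With the rest of $I$ fixed, $\sem{\theta}^I\nu$ is a smooth function of finitely many numbers: the $\nu(z)$ for $z\in\FV(\theta)$ and the values $I(\ph_i)$ of the placeholders in $\theta$.
\end{lemma}
\begin{proof}
By induction on $\theta$, since sums, products, compositions, and partial derivatives of smooth functions are smooth.
In the sum for $(\theta)'$, only the $x\in\FV(\theta)$ contribute.
\end{proof}

The second says that $\MBV$ and $\BV$ enclose what a run writes.

\begin{lemma}[Write bounds]\label{lem:bounds}
If $u\in\sem{\alpha}^I\nu$, then $\MBV(\alpha)\subseteq\dom u\subseteq\BV(\alpha)$.
\end{lemma}
\begin{proof}
By induction on $\alpha$.
The bounds are trivial for $a$ and exact for the other atomic programs.
An update of $\alpha\cup\beta$ is one of $\alpha$ or one of $\beta$.
For $\alpha;\beta$ and $\alpha^*$, use $\dom(u\oplus v)=\dom u\cup\dom v$.
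\end{proof}

\section{Uniform Substitutions}\label{sec:US}

A \emph{uniform substitution} $\sigma$ assigns to some symbols $s$, written $s\in\sigma$, a \emph{replacement} $\sigma_s$.
It is a term for a function symbol, a formula for a predicate or quantifier symbol, and a program for a program constant.
The replacement refers to the arguments of $s$ through the \emph{placeholders of $s$}.
These are $\ph_1,\dots,\ph_n$ for an $n$-ary function or predicate symbol and $\hole$ for $C$.
A symbol without arguments has none.
Let $\FV(\sigma)$ be the union of the sets $\FV(\sigma_s)$ over all \emph{function and predicate} symbols $s\in\sigma$.
Let $\FV(\sigma,e)$ be the same union restricted to the symbols that occur in $e$.

\begin{definition}[Application of a uniform substitution]\label{def:subst}
For $e=o(e_1,\dots,e_n)$, first form $\tilde e=o(\sigma(e_1),\dots,\sigma(e_n))$ and check \emph{admissibility}:
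\begin{equation}\label{eq:adm}
\FV(\sigma,e_i)\cap B_i(\tilde e)=\emptyset\qquad\text{for all }i.
\end{equation}
Then put
\[
\sigma(e)=\begin{cases}\tau(\sigma_s)&\text{if $o$ is a symbol }s\in\sigma,\\ \tilde e&\text{otherwise,}\end{cases}
\]
where the \emph{inner substitution} $\tau$ replaces the placeholders of $s$ by $\sigma(e_1),\dots,\sigma(e_n)$.
If a check fails, here or in a recursive call, then $\sigma$ \emph{clashes} and $\sigma(e)$ is undefined.
\end{definition}

Reading off $B_i$ row by row gives exactly the clauses and side conditions of \cite[Fig.~1]{P15}.
For a symbol without arguments, $\tau$ is the empty substitution, which never clashes and returns $\sigma_s$ unchanged.
The proof below makes use of this idle call.

The recursion is well-founded.
Give $\sigma$ rank~0 if it is empty, rank~2 if it replaces a symbol that has arguments, and rank~1 otherwise.
The calls $\sigma(e_i)$ keep the substitution and shrink the expression, and the call $\tau(\sigma_s)$ lowers the rank.

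\subsection{Correctness of Uniform Substitutions}

The adjoint interpretation gives each symbol the meaning of its replacement.
Function and predicate symbols cannot see the state, so their replacements are evaluated in a fixed state $\mu$.

\begin{definition}[Adjoint interpretation]\label{def:adjoint}
For a symbol $s$, let $I[d]$ be $I$ with the placeholders of $s$ interpreted by the possibly empty tuple $d$.
The \emph{adjoint} $\sigma^*_\mu I$ agrees with $I$, except that for $s\in\sigma$
\[
(\sigma^*_\mu I)(s)(d)=\begin{cases}
\sem{\sigma_s}^{I[d]}\mu&\text{for function and predicate symbols,}\\
\sem{\sigma_s}^{I[d]}&\text{for quantifier symbols and program constants.}
\end{cases}
\]
\end{definition}

By Lemma~\ref{lem:smooth}, function symbols receive smooth functions, so the adjoint is an interpretation.
The next lemma expresses substitution when $\omega=\nu$ and coincidence when $\sigma$ is empty.
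Its first hypothesis passes to the arguments because updates overwrite at least $M_i$, and its second because they overwrite at most $B_i$.

\begin{lemma}[Substitution with coincidence]\label{lem:main}
Let $\sigma(e)$ be defined and $J=\sigma^*_\mu I$.
If $\nu=\omega$ on $\FV(e)$ and $\nu=\mu$ on $\FV(\sigma,e)$, then
\[
\sem{\sigma(e)}^I\nu=\sem{e}^J\omega .
\]
\end{lemma}
\begin{proof}
Use induction along the recursion of Definition~\ref{def:subst}, for all $I,\mu,\nu,\omega$ at once.
Let $e=o(e_1,\dots,e_n)$.
The first step is to show that
\begin{equation}\label{eq:arg}
\sem{\sigma(e_i)}^I(\nu\oplus u)=\sem{e_i}^J(\omega\oplus u)
\qquad\text{whenever }M_i(e)\subseteq\dom u\subseteq B_i(\tilde e).
\end{equation}
By \eqref{eq:fv}, $\FV(e_i)\subseteq\FV(e)\cup\dom u$, so $\nu\oplus u=\omega\oplus u$ on $\FV(e_i)$.
By \eqref{eq:adm}, $\dom u$ is disjoint from $\FV(\sigma,e_i)$, which is a subset of $\FV(\sigma,e)$, so $\nu\oplus u=\mu$ on $\FV(\sigma,e_i)$.
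Thus \eqref{eq:arg} is the induction hypothesis for $\sigma(e_i)$.
Taking $u=\emptyset$, or letting $u$ range over all states, gives
\begin{align}
\sem{\sigma(e_i)}^I\nu&=\sem{e_i}^J\omega&&\text{for plain arguments,}\label{eq:plain}\\
\sem{\sigma(e_1)}^I&=\sem{e_1}^J&&\text{for the argument of $C$ or of a differential.}\label{eq:total}
\end{align}

\emph{Case 1: the head is not replaced.}
The values of $\sigma(e)=\tilde e$ and $e$ are given by the same clause of Definition~\ref{def:values}.
The states $\nu,\omega$ agree on $R(e)$, and $I,J$ agree on $o$ if it is a symbol.
It remains to see that the clause receives the same data from the arguments on both sides.
\begin{itemize}
\item If all arguments are plain, or there are none, \eqref{eq:plain} suffices.
\item Quantifiers and differential equations evaluate their arguments only after updates with domain $\{x\}$ and $\{x,x'\}$, respectively. These are covered by \eqref{eq:arg}.
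\item In $[\alpha]\phi$, $\dia{\alpha}\phi$, and $\alpha;\beta$, the second argument is evaluated after the updates $u$ in $\sem{\sigma(\alpha)}^I\nu$, which equals $\sem{\alpha}^J\omega$ by \eqref{eq:plain}.
Lemma~\ref{lem:bounds}, applied to both programs, gives $\MBV(\alpha)\subseteq\dom u\subseteq\BV(\sigma(\alpha))$. So \eqref{eq:arg} covers $u$.
\item For $\alpha^*$, both sides have the same $L_0$.
If they have the same $L_k$, then its members have domains within $\BV(\sigma(\alpha)^*)=\BV(\sigma(\alpha))$ by Lemma~\ref{lem:bounds}. So they have the same $L_{k+1}$ by \eqref{eq:arg}.
\item For $C(\phi)$, \eqref{eq:total} suffices.
For $(\theta)'$, both sides differentiate the same function $\sem{\theta}^J$ by \eqref{eq:total}.
It depends only on $\FV(\theta)$ by Lemma~\ref{lem:smooth}, so the sum depends only on $\FV(\theta)\cup\FV(\theta)'=\FV(e)$, where $\nu=\omega$.
\end{itemize}

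\emph{Case 2: the head is a symbol $s\in\sigma$.}
Let $d$ be the tuple of common argument values from \eqref{eq:plain}, or from \eqref{eq:total} if $s$ is some $C$.
The inner substitution has the adjoint $\tau^*_\nu I=I[d]$ by Definition~\ref{def:adjoint}.
Apply the induction hypothesis to $\tau(\sigma_s)$ with this adjoint.
Its second hypothesis compares $\nu$ with itself, so
\[
\sem{\sigma(e)}^I\nu=\sem{\tau(\sigma_s)}^I\nu=\sem{\sigma_s}^{I[d]}\kappa
\qquad\text{for every state $\kappa$ with $\nu=\kappa$ on }\FV(\sigma_s).
\]
If $s$ is a function or predicate symbol, then $\FV(\sigma_s)\subseteq\FV(\sigma,e)$ permits $\kappa=\mu$, and the right side is $J(s)(d)=\sem{e}^J\omega$.
Otherwise $\FV(e)=\W$ permits $\kappa=\omega$, and the right side is $J(s)(d)(\omega)=\sem{e}^J\omega$.
\end{proof}

\begin{remark}
For empty $\sigma$, the lemma says that $\sem{e}^I\nu=\sem{e}^I\omega$ whenever $\nu=\omega$ on $\FV(e)$.
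The familiar simulation of runs is a consequence.
An update $u$ of $\alpha$ in $\nu$ is also one in $\omega$, and the final states $\nu\oplus u$ and $\omega\oplus u$ agree on $\dom u\supseteq\MBV(\alpha)$ and wherever $\nu$ and $\omega$ did.
Coincidence under a change of interpretation, which the earlier proofs also establish, is never needed here.
\end{remark}

\subsection{Soundness}

The main theorem is the case in which all three states are equal.

\begin{theorem}[Soundness of uniform substitution]\label{thm:US}
The rule
\[
(\mathrm{US})\quad\frac{\phi}{\sigma(\phi)}
\]
is sound: if $\phi$ is valid and $\sigma$ does not clash on $\phi$, then $\sigma(\phi)$ is valid.
This includes the rule $\mathrm{US}_1$ of \cite{P15}, in which $\sigma$ replaces a single predicate symbol.
\end{theorem}
\begin{proof}
For any $I$ and $\nu$, Lemma~\ref{lem:main} with $\mu=\omega=\nu$ gives $\sem{\sigma(\phi)}^I\nu=\sem{\phi}^{\sigma^*_\nu I}\nu$, which is true as $\phi$ is valid.
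By Lemma~\ref{lem:trans}, validity here is validity in the sense of \cite{P15}.
\end{proof}

Rules can be instantiated, too.
A rule is \emph{locally sound} if its conclusion is valid in every interpretation in which all its premises are valid.
Such a rule is in particular sound.

\begin{corollary}[Substitution in rules]\label{cor:rules}
If $\FV(\sigma)=\emptyset$, then applying $\sigma$ without clash to the premises and conclusion of a locally sound rule gives a locally sound rule.
\end{corollary}
\begin{proof}
Fix $I$ and any $\mu$.
The second hypothesis of Lemma~\ref{lem:main} is vacuous, so for each formula $\phi$ of the rule, $\sigma(\phi)$ is valid in $I$ iff $\phi$ is valid in $\sigma^*_\mu I$.
\end{proof}

\section{Differential Dynamic Logic Axioms}\label{sec:axioms}

Figure~\ref{fig:axioms} lists the other axioms and rules of \cite[Figs.~2 and~3]{P15}.
Theorem~\ref{thm:US} does not depend on them.
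Their verification follows the original ideas, except that an explicit solution replaces the Picard--Lindel\"of theorem for DG.
As in \cite{P15}, axiom DI is meant for atomic postconditions: $p(x)$ is a comparison $g(x)\sim h(x)$.
Then $(p(x))'$ is $(g(x))'\geq(h(x))'$ if $\sim$ is $\geq$ or $>$, and $(g(x))'=(h(x))'$ if $\sim$ is $=$ or $\neq$.
The comparisons $\leq$ and $<$ are read with their sides exchanged.

\begin{figure}[tb]
\small
\[
\begin{array}{rl@{\qquad}rl}
\dia{\cdot}&\dia{a}P\leftrightarrow\lnot[a]\lnot P&[{}^*]&[a^*]P\leftrightarrow P\land[a][a^*]P\\
{[:=]}&[x:=f]p(x)\leftrightarrow p(f)&\mathrm{K}&[a](P\to Q)\to([a]P\to[a]Q)\\
{[?]}&[?q]p\leftrightarrow(q\to p)&\mathrm{I}&[a^*](P\to[a]P)\to(P\to[a^*]P)\\
{[\cup]}&[a\cup b]P\leftrightarrow[a]P\land[b]P&\mathrm{V}&p\to[a]p\\
{[;]}&[a;b]P\leftrightarrow[a][b]P&[{}'{:=}]&[x':=f]p(x')\leftrightarrow p(f)
\end{array}
\]
\[
\mathrm{G}\ \frac{P}{[a]P}\qquad
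\forall\ \frac{p(x)}{\forall x\,p(x)}\qquad
\mathrm{MP}\ \frac{p\to q\quad p}{q}
\]
\[
\mathrm{CT}\ \frac{F=H}{c(F)=c(H)}\qquad
\mathrm{CQ}\ \frac{F=H}{p(F)\leftrightarrow p(H)}\qquad
\mathrm{CE}\ \frac{P\leftrightarrow Q}{C(P)\leftrightarrow C(Q)}
\]
\[
\begin{array}{rl}
\mathrm{DW}&[\delta]q(x)\\
\mathrm{DC}&[\delta]r(x)\to\bigl([\delta]p(x)\leftrightarrow[x'=f(x)\,\&\,q(x)\land r(x)]p(x)\bigr)\\
\mathrm{DE}&[\delta]p(x,x')\leftrightarrow[\delta][x':=f(x)]p(x,x')\\
\mathrm{DI}&\bigl(q(x)\to p(x)\land[\delta](p(x))'\bigr)\to[\delta]p(x)\\
\mathrm{DG}&[\delta]p(x)\leftrightarrow\exists y\,[x'=f(x),y'=a(x)y+b(x)\,\&\,q(x)]p(x)\\
\mathrm{DS}&[x'=f\,\&\,q(x)]p(x)\leftrightarrow\forall t{\geq}0\,\bigl((\forall\,0{\leq}s{\leq}t\ q(x+fs))\to[x:=x+ft]p(x)\bigr)\\
{+}'&(F+H)'=(F)'+(H)'\\
{\cdot}'&(F\cdot H)'=(F)'\cdot H+F\cdot(H)'\\
{\circ}'&[y:=g(x)][y':=1]\bigl((f(g(x)))'=(f(y))'\cdot(g(x))'\bigr)
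\end{array}
\]
\caption{Axioms and rules. Here $P,Q,F,H$ abbreviate $p(\bar x),q(\bar x),f(\bar x),g(\bar x)$ for a finite tuple $\bar x$ of variables, and $\delta$ abbreviates $x'=f(x)\,\&\,q(x)$.}
\label{fig:axioms}
\end{figure}

\begin{theorem}[Soundness]
The axioms in Fig.~\ref{fig:axioms}, with DI for atomic postconditions, are valid.
Its rules are locally sound, and so are their clash-free instances under substitutions with $\FV(\sigma)=\emptyset$.
Hence every formula derived from these together with US is valid.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:US} and Corollary~\ref{cor:rules}, only the figure itself needs checking.
Fix $I$ and $\nu$, and write $f$ for $I(f)$, and so on.

Axioms $\dia{\cdot}$, $[?]$, $[\cup]$, $[;]$, and K follow by unfolding Definition~\ref{def:values}.
In the relational reading of Lemma~\ref{lem:trans}, $[{}^*]$ splits off the first step of a repetition, and I is induction on the number of steps.
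Both sides of either assignment axiom have the value $p(f)$.
Axiom V holds because a nullary $p$ has the same value in all states.
For G and $\forall$, a formula true in all states is true in every $\nu\oplus u$.
Rule MP holds state by state.
The premises of CT, CQ, and CE say that the two arguments denote the same function on states, which makes the conclusions true.

Axioms ${+}'$ and ${\cdot}'$ are the sum and product rules for partial derivatives.
After the two assignments in ${\circ}'$, the differentials on the right have the values $\dot f(g(\nu(x)))$ and $\nu(x')\,\dot g(\nu(x))$, where a dot denotes the derivative.
Their product is the value on the left by the chain rule.

Call $\xi:[0,T]\to\R$ a \emph{solution} if $\xi(0)=\nu(x)$, $q(\xi(t))$ holds for all $t$, and $\dot\xi=f(\xi)$ in case $T>0$.
Put $\nu_t=\nu\oplus\{x\mapsto\xi(t),\,x'\mapsto f(\xi(t))\}$.
Initial segments of solutions are solutions, so $[\delta]\phi$ holds in $\nu$ iff $\phi$ holds in every $\nu_t$ along every solution.
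\begin{itemize}
\item[DW] The formula $q(x)$ holds in each $\nu_t$.
\item[DC] If $r(x)$ holds along all solutions, adding it to the domain excludes none of them.
\item[DE] The assignment $x':=f(x)$ leaves $\nu_t$ unchanged.
\item[DI] Given a solution $\xi$, $q(x)$ holds in $\nu$, so the assumption yields $p(x)$ in $\nu$ and $(p(x))'$ in all $\nu_t$.
Let $D(t)=g(\xi(t))-h(\xi(t))$, so that $D(0)\sim0$.
If $T>0$, the chain rule gives $\dot D(t)=\sem{(g(x))'}\nu_t-\sem{(h(x))'}\nu_t$.
Thus $D$ is nondecreasing for $\geq,>$ and constant for $=,\neq$.
In all cases $D(T)\sim0$.
\item[DG] The $x$-component of a solution of the larger system is a solution.
Conversely, a solution $\xi$ extends to the larger system from any initial value $y_0$ by
\[
y(t)=e^{A(t)}\Bigl(y_0+\int_0^te^{-A(s)}\,b(\xi(s))\,ds\Bigr),\qquad A(t)=\int_0^ta(\xi(s))\,ds .
\]
So both programs reach the same values of $x$, whatever the initial value of $y$.
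\item[DS] For constant $f$, the solutions are the maps $s\mapsto\nu(x)+fs$ on those intervals $[0,t]$ on which they satisfy $q$ throughout.\qedhere
\end{itemize}
\end{proof}

\section{Conclusions}

Once programs denote updates, the operators of \dL{} all evaluate an argument after overwriting a set of variables that lies between two syntactic bounds.
Free variables are computed from the lower bound, and clashes are detected with the upper bound.
One induction along the substitution algorithm then proves coincidence and substitution together.
The result concerns the substitution and syntactic variable sets of \cite{P15}.
Semantically defined variable sets, hybrid games, and refinements \cite{P17,P18,P19,PP24} have not been treated here.

\end{document}
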